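# The cost of approximating completely positive tensors by semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** From dimension five on, no semidefinite program describes the completely positive matrices exactly. We study how many scalar variables a semidefinite program needs in order to approximate, within $\varepsilon$, the normalized completely positive tensors of fixed dimension $n$ and fixed order $D$. We show that: (i) $O(\log^{n-1}(1/\varepsilon))$ variables suffice if $D\le 3$; (ii) $O(\varepsilon^{-(n-1)/4})$ variables suffice for every $D$; and (iii) if $D\ge4$ and $n\ge24$, then $\Omega(\varepsilon^{-\alpha})$ variables are necessary, where $\alpha\ge 1/66$ and $\alpha=n/4-O(n^{2/3})$. Thus for $D\ge4$ the optimal exponent is asymptotic to $n/4$. The lower bound allows arbitrary auxiliary variables and arbitrary block sizes, and it is derived from the $5\times5$ Horn matrix. It also gives power lower bounds for quadratic programming over certain fixed intersections of ellipsoids, and for separable states of local dimension at least 24.

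*AMS classification:* 15A69, 14P10, 90C22

*Keywords:* Completely positive tensors; Horn matrix; Semidefinite relaxations; Extension complexity

## 1. Introduction

Nonconvex quadratic optimization over a simplex is linear optimization over normalized completely positive matrices. In computations these are usually replaced by doubly nonnegative matrices, and the replacement is exact only up to dimension four. Burer, Anstreicher and Dür [6] analyzed the difference in dimension five. They cut off its extreme rays with scalings of the Horn matrix and raised the problem of finding a complete outer description. Bodirsky, Kummer and Thom [4] later proved that no semidefinite program provides one. Scheiderer [17] had obtained the same conclusion for many moment cones of higher degree.

These theorems leave open whether the obstruction matters at finite accuracy. A disk is not a polygon, yet linear programs of size $O(\log(1/\varepsilon))$ approximate it within $\varepsilon$ [3]. We ask whether semidefinite programs can do as well for polynomial optimization. Define
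$$
\mathcal T_{n,D}:=\operatorname{conv}\{x^{\otimes D}:x\in\mathbb R^n,\ x\ge0,\ e^Tx=1\}.
$$
Minimizing a form of degree $D$ over the simplex is a linear problem over $\mathcal T_{n,D}$, and $D=2$ is the matrix case.

We say that a set $K$ has *size* at most $d$ if
$$
K=\pi(\mathcal S\cap\mathcal A),\qquad \mathcal S=\mathcal S^+_{n_1}\times\dots\times\mathcal S^+_{n_t},\qquad \sum_i n_i(n_i+1)/2\le d, \tag{1}
$$
where $\mathcal S_r^+$ is the cone of $r\times r$ positive semidefinite matrices, $\mathcal A$ is an affine subspace and $\pi$ is an affine map. So size counts the scalar variables of a semidefinite program in standard form. For a compact convex set $M$, let $s(M,\varepsilon)$ be the least size of a set $K\supseteq M$ all of whose points are within distance $\varepsilon$ of $M$. We prove that, for fixed $D\ge4$ and $n\ge24$ and all $0<\varepsilon\le1/2$,
$$
c\,\varepsilon^{-\alpha}\le s(\mathcal T_{n,D},\varepsilon)\le C\,\varepsilon^{-(n-1)/4},\qquad \alpha\ge\tfrac1{66},\quad \alpha=\tfrac n4-O(n^{2/3}). \tag{2}
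$$
In contrast, the size is polylogarithmic in $1/\varepsilon$ when $D\le3$.

We know of no earlier lower bound by a power of $1/\varepsilon$ for unrestricted semidefinite approximations of a fixed convex semialgebraic set. The results in [4,9,17] concern exact representations. The bounds of Lee, Raghavendra and Steurer [15], Kothari and Lin [14], and Gharibian, Hecht and Rudolph [10] allow errors, but they measure growth with the dimension. As for upper bounds, regular grids give size $O(\varepsilon^{-(n-1)/2})$ [7]. The convergence rate proved by Fang and Fawzi [8] for sums of squares on the sphere gives matrices of that order. The upper bound in (2) halves this exponent, and the lower bound shows that no further constant factor can be gained in it as $n\to\infty$.

Section 2 contains the upper bounds, which come from a small relaxation of the cubic moments on a ball. In Section 3 we build a family of quartic forms from the Horn matrix, and show that a positive semidefinite quartic matrix that nearly reproduces this family has large rank. In Section 4 we turn an arbitrary relaxation into such a matrix by averaging, which proves (2). Section 5 gives applications to ellipsoidal constraints and separable states.

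Our notation is as follows. The vector of ones is $e$, the unit vectors are $e_i$, the Euclidean norm is $|\cdot|$, and $\mathbb B_k$ is the closed unit ball of $\mathbb R^k$. For matrices, $X\bullet Y=\operatorname{tr}(X^TY)$, $\|X\|_F$ is the Frobenius norm, and $\|X\|_*$ is the trace norm. For symmetric $X$ we put $\operatorname{abs}(X)=(X^2)^{1/2}$. For a form $g$, $\|g\|$ is the maximum of $|g|$ on the unit sphere. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the fixed set being approximated and on the integers $k,p,m,J$ below. They never depend on $\varepsilon$, on the relaxation, or on the grid parameter $q$. We always take $0<\varepsilon\le1/2$.

## 2. A relaxation of the cubic moments

The upper bounds use many copies of one small cone. Let $\mathcal L_k$ be the cone of linear functionals $\Lambda$ on polynomials of degree at most three in $z\in\mathbb R^k$ such that
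$$
\Lambda(1-|z|^2)\ge0,\qquad \Lambda\big((1\pm z_i)\ell^2\big)\ge0\quad(i=1,\dots,k,\ \ell\text{ affine}). \tag{3}
$$
These conditions amount to one scalar inequality and $2k$ semidefinite blocks of order $k+1$. The blocks determine $\Lambda$, so the size of $\mathcal L_k$ is bounded in terms of $k$. Evaluation at any point of $\mathbb B_k$ belongs to $\mathcal L_k$.

The following lemma is a converse on a larger ball. Its main estimate is a quantitative relative of the conditions for a local minimum of a cubic found by Ahmadi and Zhang [2].

**Lemma 1.** *There is $R=R(k)\ge2$ such that every $\Lambda\in\mathcal L_k$ is a nonnegative combination of evaluations at points of $R\mathbb B_k$.*

**Proof.** These combinations form a closed convex cone. By separation, it suffices to prove $\Lambda(g)\ge0$ for every polynomial $g$ of degree at most three that is nonnegative on $R\mathbb B_k$.

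We may assume that $g$ has a zero $z^0\in\mathbb B_k$. Otherwise subtract $\mu(1-|z|^2)$ from $g$, where $\mu=\min_{|z|<1}g(z)/(1-|z|^2)>0$. This creates a zero, preserves nonnegativity on $R\mathbb B_k$, and does not increase $\Lambda(g)$.

Put $y=z-z^0$. Since $z^0$ is an interior minimizer, $g=g_2(y)+g_3(y)$, with $g_2$ a nonnegative quadratic form and $g_3$ a cubic form. Evaluating at $\pm y$ for $|y|=R-1$ and using homogeneity gives
$$
|g_3(y)|\le \frac{|y|\,g_2(y)}{R-1}\qquad(y\in\mathbb R^k). \tag{4}
$$
Choose orthonormal coordinates $v$ in which $g_2=\sum_i\lambda_iv_i^2$ with $\lambda_1\ge\dots\ge\lambda_k\ge0$, and write $g_3=\sum_{i\le j\le l}c_{ijl}v_iv_jv_l$. We claim that
$$
|c_{ijl}|\le (C/R)\sqrt{\lambda_i\lambda_j}, \tag{5}
$$
with $C$ depending only on $k$.

Suppose first that $\lambda_k>0$, and fix $l$. On the box where $|v_i|\le\sqrt{\lambda_l/\lambda_i}$ for $i\le l$ and $v_i=0$ for $i>l$, inequality (4) gives $|g_3|\le C\lambda_l/R$. Rescale the box to a unit cube. The coefficients of a cubic are bounded by a constant times its maximum modulus on the cube, so $|c_{ijl}|\lambda_l/\sqrt{\lambda_i\lambda_j}\le C\lambda_l/R$. This is (5). If $\lambda_k=0$, add the same positive number to every $\lambda_i$, which preserves (4), and let that number tend to zero.

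Expressing the last factor $v_l$ in the coordinates $y$, we obtain $g_3=\sum_iy_iP_i(y)$ with quadratic forms $P_i$ satisfying $|P_i|\le(C/R)g_2$. Choose $R$ so large that $|P_i|\le g_2/(2k)$. Then
$$
g=\sum_{i=1}^k\sum_{\pm}\frac{1\pm z_i}{2}\Big[\frac{g_2(y)}k+(\pm1-z_i^0)P_i(y)\Big].
$$
Each bracket is a nonnegative quadratic form in $y$, and hence a sum of squares of affine functions of $z$. Now (3) gives $\Lambda(g)\ge0$. $\square$

We place one copy of $\mathcal L_k$ on each cell of a cover. Subdivision with certificates of fixed size is an established technique [1,5]. The gain here comes from the fact that Lemma 1 incurs no error on cubic terms.

**Theorem 1.**

(i) *For fixed $n\ge2$ and $D\le3$, $s(\mathcal T_{n,D},\varepsilon)\le C\log^{n-1}(1/\varepsilon)$.*

(ii) *Let $\varphi$ be a $C^4$ map from $\mathbb R^k$ to a Euclidean space, periodic in each variable, and let $M=\operatorname{conv}\varphi(\mathbb R^k)$. Then $s(M,\varepsilon)\le C\varepsilon^{-k/4}$. In particular, $s(\mathcal T_{n,D},\varepsilon)\le C\varepsilon^{-(n-1)/4}$ for every fixed $n\ge2$ and $D$.*

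**Proof.** In each case it is enough to construct a convex set $K_0$ of the stated size at Hausdorff distance $O(\varepsilon)$ from the target. Adding a cube of side $O(\varepsilon)$ then gives an outer approximation at constant extra cost, and we may rescale $\varepsilon$.

For (i), let $R=R(n-1)$. For a positive vector $a\in\mathbb R^{n-1}$, put
$$
x_a(z)=\big(a_1(1+z_1/R),\dots,a_{n-1}(1+z_{n-1}/R),1\big).
$$
This vector is nonnegative for $|z|\le R$, and $x_a(z)^{\otimes D}$ has degree at most three in $z$. By Lemma 1, $\Lambda(x_a^{\otimes D})$ lies in the cone generated by $\mathcal T_{n,D}$ for every $\Lambda\in\mathcal L_{n-1}$.

Take the entries of $a$ to be integer powers of $1+1/(R\sqrt n)$. Then $O(\log^{n-1}(1/\varepsilon))$ of the sets $x_a(\mathbb B_{n-1})$ cover $[\varepsilon/n,n/\varepsilon]^{n-1}\times\{1\}$. Let $K_0$ consist of the sums $\sum_a\Lambda_a(x_a^{\otimes D})$ over these $a$, with $\Lambda_a\in\mathcal L_{n-1}$, whose entries add up to one. Then $K_0\subseteq\mathcal T_{n,D}$, and $K_0$ contains $((1-\varepsilon)x+\varepsilon e/n)^{\otimes D}$ for every $x$ in the simplex.

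For (ii), let $\delta=\varepsilon^{1/4}$ and cover a period box by $O(\delta^{-k})$ balls $a+\delta\mathbb B_k$. Let $T_a(z)$ be the cubic Taylor polynomial of $\varphi(a+\delta z)$. It differs from $\varphi(a+\delta z)$ by $O(\varepsilon)$ on $R(k)\mathbb B_k$. Define
$$
K_0=\Big\{\sum_a\Lambda_a(T_a):\Lambda_a\in\mathcal L_k,\ \sum_a\Lambda_a(1)=1\Big\}.
$$
This convex set contains $T_a(\mathbb B_k)$ for every $a$. By Lemma 1, it lies in the convex hull of the sets $T_a(R(k)\mathbb B_k)$. Its Hausdorff distance from $M$ is therefore $O(\varepsilon)$.

For the last assertion, parametrize the unit sphere of $\mathbb R^n$ by $n-1$ angles, square the coordinates to obtain the simplex, and take the $D$th tensor power. $\square$

## 3. Quartic forms built from the Horn matrix

We now construct the inequalities that are expensive to enforce. The Horn matrix
$$
H=\begin{pmatrix}1&-1&1&1&-1\\-1&1&-1&1&1\\1&-1&1&-1&1\\1&1&-1&1&-1\\-1&1&1&-1&1\end{pmatrix}
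$$
is copositive [12], that is, $h(x):=x^THx\ge0$ for $x\ge0$. It satisfies $h(e_i)=1$ and $h(e_i+e_{i+1})=0$, with indices modulo five. Fix $p\ge1$, and define the nonnegative quartic form
$$
f(a,s)=h(|a|^2,s_2^2,s_3^2,s_4^2,s_5^2),\qquad a\in\mathbb R^p,\quad s=(s_2,\dots,s_5).
$$
Let $\sigma=(1,0,0,0)$ be the unit vector belonging to $s_2$. We write $[s_2^j]G$ for the coefficient of the monomial $s_2^j$ in a polynomial $G$.

The next lemma begins with the classical odd-cycle argument showing that $h(x_1^2,\dots,x_5^2)$ is not a sum of squares; compare [12] and [4, Example 3.4].

**Lemma 2.** *There are zeros $z_1,\dots,z_\nu$ of $f$ and polynomials $b_i,c_i$ on $\mathbb R^p$ such that*
$$
|u|^4\,[s_2^4]G=\sum_{i=1}^\nu b_i(u)G(z_i)+\sum_{i=1}^\nu c_i(u)G\big(z_i+(u,0)\big) \tag{6}
$$
*for every $u\in\mathbb R^p$ and every polynomial $G(a,s)$ of degree at most four.*

**Proof.** In the dual of the space of these polynomials, let $\mathcal N$ be the span of the evaluations at zeros of $f$. Choose $z_1,\dots,z_\nu$ so that their evaluations form a basis of $\mathcal N$.

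The zero set of $f$ is a cone. Hence $G\mapsto G(0)$ belongs to $\mathcal N$. By interpolation along a line, so does $G\mapsto G_2(z)$, where $z$ is any zero and $G_2$ is the quadratic part of $G$.

Work in the five coordinates $a_1,s_2,\dots,s_5$, and let $\gamma_1,\dots,\gamma_5$ be the coefficients of their squares in $G$. The points $e_i\pm e_{i+1}$ are zeros of $f$, and
$$
G_2(e_i+e_{i+1})+G_2(e_i-e_{i+1})=2(\gamma_i+\gamma_{i+1}).
$$
Because the cycle is odd, these five sums determine every $\gamma_i$ linearly. Thus $G\mapsto[s_2^2]G$ belongs to $\mathcal N$.

Now let $G^u=G(\,\cdot+(u,0))$. Taking the even part of $\tau\mapsto G(u,\tau\sigma)$ at $\tau=|u|$ gives
$$
|u|^4[s_2^4]G=\tfrac12\big(G(u,|u|\sigma)+G(u,-|u|\sigma)\big)-G^u(0)-|u|^2[s_2^2]G^u .
$$
The points $(u,\pm|u|\sigma)$ are zeros of $f$. So the first term on the right is a functional in $\mathcal N$. It depends polynomially on $u$, because the odd powers of $|u|$ cancel, and its coordinates in our basis are the $b_i(u)$. The other two terms are functionals in $\mathcal N$ applied to $G^u$, and they give the $c_i(u)$. $\square$

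Put $m=2p+4$ and write $y=(a,s,t)\in\mathbb R^m$ with $t\in\mathbb R^p$. For a $p\times p$ matrix $U$, define
$$
f_U(y)=f(a-Ut,s).
$$
For an integer $q\ge1$, let $\mathcal U_q$ be the set of the $q^{p^2}$ matrices $U$ with entries in $\{0,1/q,\dots,(q-1)/q\}$.

We consider block matrices $X=(X_{UV})$ indexed by $U,V\in\mathcal U_q$, with square blocks of any common order. For a scalar function $\psi(U,V)$, let $\psi\circ X$ have the blocks $\psi(U,V)X_{UV}$. We use the standard Schur multiplier inequality
$$
\psi(U,V)=v_U^Tw_V,\quad |v_U|,|w_V|\le1\quad\Longrightarrow\quad\|\psi\circ X\|_*\le\|X\|_*. \tag{7}
$$
It holds for the operator norm because $\psi\circ X$ is $X\otimes I$ multiplied on each side by a contraction, and it follows for the trace norm by duality.

**Theorem 2.** *There is $c_0=c_0(p)>0$ with the following property. Let $\Theta(y)$ be a symmetric block matrix indexed by $\mathcal U_q$ whose entries are quartic forms in $y\in\mathbb R^m$. Suppose that $\Theta(y)\succeq0$ for all $y$ and that*
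$$
\gamma:=\sum_{U\in\mathcal U_q}\big\|\operatorname{tr}\Theta_{UU}-q^{-p^2}f_U\big\|\le c_0q^{-8}.
$$
*Then $X:=\Theta(0,\sigma,0)$ has rank at least $q^{p^2}/2$.*

**Proof.** We will show that $X$ is close to its block diagonal in trace norm. Take $c_0\le1$, and let $\bar\Theta$ be the average of $\Theta$ over the unit sphere. Then $\operatorname{tr}\bar\Theta\le C$. The maximum of a nonnegative quartic form on the sphere is at most a constant times its average, so
$$
\Theta(y)\preceq C|y|^4\,\bar\Theta .
$$

To begin, suppose that for each $U$ we are given a zero $y_U$ of $f_U$ with $|y_U|\le C$. Let $Y$ be the matrix with blocks $Y_{UV}=\Theta_{UV}(y_U)$. We claim that
$$
\|Y\|_*\le C\sqrt\gamma. \tag{8}
$$
Let $\bar\Theta^\dagger$ be the pseudoinverse of $\bar\Theta$. From $0\preceq\Theta(y_U)\preceq C\bar\Theta$ we get $Y=Y(\bar\Theta^\dagger)^{1/2}\bar\Theta^{1/2}$ and $\Theta(y_U)\bar\Theta^\dagger\Theta(y_U)\preceq C\Theta(y_U)$. Therefore
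$$
\|Y(\bar\Theta^\dagger)^{1/2}\|_F^2=\sum_U\operatorname{tr}\big[\Theta(y_U)\bar\Theta^\dagger\Theta(y_U)\big]_{UU}\le C\sum_U\operatorname{tr}\Theta_{UU}(y_U)\le C\gamma .
$$
The inequality $\|AB\|_*\le\|A\|_F\|B\|_F$ now gives (8).

Next fix $j\in\{1,\dots,p\}$ and write $u=(V-U)e_j$. Apply (6) to each entry of
$$
G(a,s)=\Theta_{UV}(a+Ue_j,s,e_j).
$$
Here $[s_2^4]G=X_{UV}$. The points $y_U^i=(z_i+(Ue_j,0),e_j)$ are bounded zeros of $f_U$. Let $Y^i$ be the matrix that they define in (8). Then $G(z_i)=Y^i_{UV}$ and $G(z_i+(u,0))=((Y^i)^T)_{UV}$, so
$$
|u|^4\circ X=\sum_i b_i(u)\circ Y^i+\sum_i c_i(u)\circ(Y^i)^T .
$$
Expand $b_i(u)$ and $c_i(u)$ into monomials in the entries of $U$ and $V$. Inequality (7) applies to each monomial, and we conclude that
$$
\big\||u|^4\circ X\big\|_*\le C\sqrt\gamma. \tag{9}
$$

We now divide by $|u|^4$. On $\mathbb Z^p$, let $\psi(w)=|w|^{-4}$ for $w\ne0$ and $\psi(0)=0$. Then
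$$
\psi(w)=\int_0^\infty\tau\big(\exp(-\tau|w|^2)-\mathbf 1[w=0]\big)\,d\tau .
$$
Take $w=qu$. The Gaussian is a positive semidefinite kernel in $(U,V)$ with unit diagonal, so (7) applies to it. It also applies to $\mathbf 1[qu=w_0]$ for each $w_0\in\mathbb Z^p$, since this is the inner product of the coordinate vectors indexed by $qUe_j+w_0$ and $qVe_j$. Hence multiplication by $\psi(qu)$ increases the trace norm by a factor of at most
$$
\int_0^\infty\tau\min\Big\{2,\sum_{w_0\in\mathbb Z^p\setminus\{0\}}\exp(-\tau|w_0|^2)\Big\}\,d\tau\le C .
$$
Let $P_j$ be the operation that sets to zero all blocks with $Ue_j\ne Ve_j$. Then (9) gives $\|X-P_jX\|_*\le Cq^4\sqrt\gamma$. Each $P_j$ is a contraction by (7), and $X^\circ:=P_1\cdots P_pX$ is the block diagonal of $X$. By telescoping,
$$
\|X-X^\circ\|_*\le Cq^4\sqrt\gamma\le C\sqrt{c_0}.
$$

Finally, $f_U(0,\sigma,0)=1$, so $\sum_U|\operatorname{tr}X_{UU}-q^{-p^2}|\le\gamma$. Scaling down the diagonal blocks whose trace exceeds $q^{-p^2}$, we can write $X^\circ=X_1+X_2$ with $0\preceq X_1\preceq q^{-p^2}I$, $X_2\succeq0$ and $\operatorname{tr}X_2\le\gamma$. If $\Pi$ is the orthogonal projection onto the range of $X$, then
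$$
1-\gamma\le\operatorname{tr}X=\Pi\bullet X\le q^{-p^2}\operatorname{rank}(X)+\gamma+C\sqrt{c_0}.
$$
The theorem follows once $c_0$ is small enough. $\square$

## 4. A smoothing procedure for semidefinite relaxations

Theorem 2 concerns matrices that depend polynomially on $y$. In an arbitrary relaxation, the auxiliary variables can depend very irregularly on the point being lifted. Scheiderer's argument [17] for exact representations works at a generic point, where this dependence is smooth, and examines the lowest terms of a Taylor expansion. We need smoothness on a scale that can be quantified, and we obtain it by integrating out most of the variables. Hiding a fixed hard function in many positions is also the plan of [15], although the analysis there is different.

**Definition 1.** A compact convex set $M$ *carries the quartics in $k$ variables* if there are a Borel map $\varphi:\mathbb B_k\to M$ and a linear map $g\mapsto L_g$, from quartic forms on $\mathbb R^k$ to affine functions, such that:

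(i) $L_g(\varphi(\xi))=g(\xi)$ for all $\xi\in\mathbb B_k$;

(ii) $L_g\ge0$ on $M$ whenever $g\ge0$ on $\mathbb R^k$.

We need two lemmas. The first is a version of the factorization theorem of Gouveia, Parrilo and Thomas [11].

**Lemma 3.** *Let $M$ carry the quartics in $k$ variables, and let $\mathcal G$ be a bounded set of nonnegative quartic forms on $\mathbb R^k$. There is a constant $C_0$ such that the following holds for every $\varepsilon$, with $d=s(M,\varepsilon)$. For some $N\le d+1$, there are a bounded Borel map $A:\mathbb B_k\to\mathcal S_N^+$, whose entries span a space of dimension at most $d+1$, and matrices $B_g\in\mathcal S_N^+$ such that*
$$
A(\xi)\bullet B_g=g(\xi)+C_0\varepsilon\qquad(\xi\in\mathbb B_k,\ g\in\mathcal G). \tag{10}
$$

**Proof.** Take an approximation $K$ of size $d$ as in (1). Replace $\mathcal S$ by its smallest face containing $\mathcal S\cap\mathcal A$. This face is again a product of semidefinite cones, so we may assume that $\mathcal A$ meets the interior of $\mathcal S$.

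Choose $C_0$ to bound the Lipschitz constants of the $L_g$ for $g\in\mathcal G$. Then $L_g+C_0\varepsilon\ge0$ on $K$. By conic duality there are $B\in\mathcal S$ and $\mu\ge0$ with
$$
L_g(\pi(Z))+C_0\varepsilon=B\bullet Z+\mu\qquad(Z\in\mathcal A).
$$
Choose a semialgebraic section $Z(\cdot)$ of $\pi:\mathcal S\cap\mathcal A\to K$. The block diagonal matrices $A(\xi)=Z(\varphi(\xi))\oplus1$ and $B_g=B\oplus\mu$ satisfy (10) and the dimension bounds.

To make $A$ bounded, compress all matrices to the sum of the ranges of the $B_g$. This preserves (10) and the dimension bounds. A finite sum of the $B_g$ is now positive definite, so (10) bounds $A$. $\square$

The second lemma uses the Fourier averaging method from the theory of projections of measures, due to Kaufman [13] and developed by Peres and Schlag [16]. Functions on $\mathbb B_k$ are extended by zero, and a hat denotes the Fourier transform.

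**Lemma 4.** *Let $m,J\ge1$ satisfy $2J+2m<k$, and let $\mathcal V\subset L^2(\mathbb B_k)$ be a subspace of dimension $r<\infty$. There is an $m\times k$ matrix $Q$ with orthonormal rows such that the function*
$$
\omega(\theta)=\sup\{|\hat\psi(Q^T\theta)|:\psi\in\mathcal V,\ \|\psi\|_{L^2}\le1\}
$$
*satisfies $\int_{\mathbb R^m}(1+|\theta|)^J\omega(\theta)\,d\theta\le C\sqrt r$.*

**Proof.** For an orthonormal basis $\psi_1,\dots,\psi_r$ of $\mathcal V$ we have $\omega(\theta)^2\le\sum_i|\hat\psi_i(Q^T\theta)|^2$. If $Q$ is chosen uniformly at random, then $Q^T\theta$ is uniform on the sphere of radius $|\theta|$ in $\mathbb R^k$. Polar coordinates and Plancherel's theorem give
$$
\mathbb E\int_{\mathbb R^m}|\theta|^{k-m}\omega(\theta)^2\,d\theta\le C\sum_i\int_{\mathbb R^k}|\hat\psi_i|^2\le Cr .
$$
Fix a $Q$ for which the integral on the left is at most $Cr$. On $|\theta|\le1$ we use $\omega\le C$. On $|\theta|>1$ we use the Cauchy–Schwarz inequality, noting that $|\theta|^{2J-k+m}$ is integrable there. $\square$

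**Theorem 3.** *Let $M$ carry the quartics in $k$ variables. Let $p\ge1$ be an integer such that $J:=\lfloor(k-1)/2\rfloor-2p-4\ge5$. Then*
$$
s(M,\varepsilon)\ge c\,\varepsilon^{-\alpha},\qquad\text{where}\qquad\frac1\alpha=\frac{64}{p^2}+\frac2{J-4}. \tag{11}
$$

**Proof.** Let $d=s(M,\varepsilon)\ge1$, and put
$$
\delta=\varepsilon^{1/4},\qquad\rho=d^{-1/(2J-8)},\qquad\eta=\sqrt{\delta/\rho}.
$$
It suffices to prove
$$
d\ge c\,\eta^{-p^2/8}, \tag{12}
$$
because this rearranges to $d^{16/p^2+1/(2J-8)}\ge c\,\varepsilon^{-1/4}$, which is (11). We may assume $\eta<1$, since otherwise (12) is trivial.

Let $m=2p+4$, so that $2J+2m<k$. Apply Lemma 3 to all forms $\xi\mapsto f_U(Q\xi)$, where $U$ has entries in $[0,1]$ and $Q$ is $m\times k$ with orthonormal rows. Then apply Lemma 4 to the span of the entries of $A$, and fix the resulting $Q$. Write $B_U$ for the matrix in (10) that belongs to $f_U(Q\xi)$.

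Fix any $q\ge1$. Let $W$ be the block row of the matrices $B_U^{1/2}$, $U\in\mathcal U_q$, and put
$$
\Gamma(\xi)=q^{-p^2}W^TA(\xi)W\succeq0 .
$$
Then $\operatorname{tr}\Gamma_{UU}(\xi)=q^{-p^2}(f_U(Q\xi)+C_0\varepsilon)$, and hence $\|\Gamma(\xi)\|_*\le C$. The range of $\Gamma(\xi)$ lies in that of $W^T$, which has dimension at most $d+1$. All matrices constructed below arise by linear operations and by taking $\operatorname{abs}(\cdot)$, so their ranges lie in the same space.

We first average $\Gamma$. For $y\in\mathbb R^m$, let $\Phi(y)$ be the integral of $\Gamma$ over the slice $\{\xi\in\mathbb B_k:Q\xi=y\}$, divided by the volume of $\mathbb B_{k-m}$. Then
$$
\Phi(y)\succeq0,\qquad\operatorname{tr}\Phi_{UU}(y)=q^{-p^2}(1-|y|^2)^{(k-m)/2}\big(f_U(y)+C_0\varepsilon\big)\quad(|y|\le1). \tag{13}
$$
Up to a constant factor, $\hat\Phi(\theta)=\hat\Gamma(Q^T\theta)$. If $T$ is a real matrix of operator norm at most one, then $T\bullet\Gamma$ lies in the span of the entries of $A$ and has $L^2$ norm at most $C$. By duality, the real and imaginary parts of $\hat\Phi(\theta)$ have trace norm at most $C\omega(\theta)$. Fourier inversion therefore gives, almost everywhere,
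$$
\Phi(y)=\int_{\mathbb R^m}\big(\cos(\theta^Ty)F_1(\theta)+\sin(\theta^Ty)F_2(\theta)\big)\,d\theta,
$$
with real symmetric $F_i$ satisfying $\|F_i(\theta)\|_*\le C\omega(\theta)$. We use this continuous representative of $\Phi$. It still satisfies (13).

Expand the sine and cosine through degree $J-1$. This gives
$$
\Phi=\sum_{i=0}^{J-1}\Phi_i+\Psi,\qquad -|y|^JE_0\preceq\Psi(y)\preceq|y|^JE_0, \tag{14}
$$
where $\Phi_i$ is a homogeneous matrix polynomial of degree $i$, and
$$
E_0=\int|\theta|^J\big(\operatorname{abs}F_1(\theta)+\operatorname{abs}F_2(\theta)\big)\,d\theta,\qquad\operatorname{tr}E_0\le C\sqrt d=C\rho^{4-J}.
$$
The same expansion gives $\|\Psi(y)\|_*\le|y|^J\operatorname{tr}E_0$.

Next we isolate the quartic term. Let $\delta\le\tau\le\rho$. By (13) and (14),
$$
\Big\|\sum_{i<J}\Phi_i(y)\Big\|_*\le\operatorname{tr}\Phi(y)+C\rho^{4-J}\tau^J\le C\tau^4\qquad(|y|\le\tau).
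$$
Each coefficient of a polynomial of degree less than $J$ is a fixed linear combination of finitely many of its values in the unit ball. After rescaling, we see that every coefficient matrix of $\Phi_i$ has trace norm at most $C\tau^{4-i}$. We use this with $\tau=\delta$ when $i<4$, and with $\tau=\rho$ when $i>4$.

Put $r=\eta\rho=\delta/\eta$. For $i\ne4$, every coefficient of $r^{i-4}\Phi_i$ then has trace norm at most $C\eta^{|i-4|}$. Also $r^{J-4}\operatorname{tr}E_0\le C\eta^{J-4}$. Let $E$ be the sum of $r^{J-4}E_0$ and the matrices $\operatorname{abs}(\cdot)$ of all these coefficients. Then
$$
\operatorname{tr}E\le C\eta,\qquad-E\preceq r^{-4}\Phi(ry)-\Phi_4(y)\preceq E\quad(|y|=1).
$$

Finally, define the quartic matrix form $\Theta(y)=\Phi_4(y)+|y|^4E$. On the unit sphere,
$$
0\preceq r^{-4}\Phi(ry)\preceq\Theta(y)\preceq r^{-4}\Phi(ry)+2E .
$$
In particular $\Theta\succeq0$ everywhere. Since $r\le\eta$ and $\varepsilon/r^4=\eta^4$, equation (13) gives
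$$
\big\|\operatorname{tr}\Theta_{UU}-q^{-p^2}f_U\big\|\le2\operatorname{tr}E_{UU}+C\eta\,q^{-p^2}.
$$
Summing over $U$, we find that the quantity $\gamma$ of Theorem 2 is at most $C_1\eta$, where $C_1$ does not depend on $q$.

Take $q=\lfloor(c_0/(C_1\eta))^{1/8}\rfloor$. If this is zero, then $\eta$ is bounded below and (12) is trivial. Otherwise Theorem 2 gives
$$
d+1\ge\operatorname{rank}\Theta(0,\sigma,0)\ge q^{p^2}/2,
$$
which proves (12). $\square$

For $k\ge23$, let $\alpha(k)$ be the largest exponent in (11) over all admissible $p$. The choice $p=1$ gives $\alpha(k)\ge1/66$. For large $k$, the choice $p=\lceil k^{2/3}\rceil$ gives $1/\alpha=(4/k)(1+O(k^{-1/3}))$. Since always $\alpha\le k/4$, we have $\alpha(k)=k/4-O(k^{2/3})$. Theorems 1 and 3 now yield (2).

**Corollary 1.** *Fix $n\ge24$ and $D\ge4$. Then*
$$
c\,\varepsilon^{-\alpha(n-1)}\le s(\mathcal T_{n,D},\varepsilon)\le C\,\varepsilon^{-(n-1)/4}.
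$$
*If $D$ is even, the same bounds hold for $\operatorname{conv}\{x^{\otimes D}:x\in\mathbb R^n,\ |x|=1\}$.*

**Proof.** The upper bounds follow from Theorem 1(ii). For the lower bounds we check Definition 1 with $k=n-1$.

Choose a linear map $T:\mathbb R^n\to\mathbb R^{n-1}$ that maps the simplex bijectively onto a simplex containing $\mathbb B_{n-1}$. Put $\varphi(Tx)=x^{\otimes D}$ for $x$ in the simplex, and define $L_g$ by $L_g(x^{\otimes D})=g(Tx)(e^Tx)^{D-4}$.

For the sphere, put $\varphi(\xi)=(\xi,\sqrt{1-|\xi|^2})^{\otimes D}$ and $L_g(x^{\otimes D})=g(x_1,\dots,x_{n-1})|x|^{D-4}$. $\square$

Some authors measure a semidefinite program by the total order $N=\sum_in_i$ of its blocks. The size in (1) is at most $N^2$, so Corollary 1 gives $N\ge c\,\varepsilon^{-\alpha(n-1)/2}$.

## 5. Ellipsoidal constraints and separable states

The lower bound passes to sets that have a suitable face, provided that the face satisfies an error bound.

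**Lemma 5.** *Let $M$ be the convex hull of a compact set $\Omega$, and let $\ell$ be an affine function that is nonnegative on $M$. Suppose that $M_0=M\cap\{\ell=0\}$ carries the quartics in $k\ge23$ variables, and that $\operatorname{dist}(v,M_0)\le C\ell(v)^\beta$ for all $v\in\Omega$, where $0<\beta\le1$. Then $s(M,\varepsilon)\ge c\,\varepsilon^{-\beta\alpha(k)}$.*

**Proof.** The distance to $M_0$ is convex and $\ell^\beta$ is concave, so the error bound holds on all of $M$. Let $K$ approximate $M$ within $\varepsilon$. Each point of $K\cap\{\ell=0\}$ is within $\varepsilon$ of some $v\in M$ with $\ell(v)\le C\varepsilon$. Thus $K\cap\{\ell=0\}$ approximates $M_0$ within $C\varepsilon^\beta$, and its size is no larger than that of $K$. Theorem 3 gives the claim for small $\varepsilon$, and decreasing $c$ covers the remaining values. $\square$

Our first application returns to matrices. For a compact set $F$, let
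$$
\mathcal Q(F)=\operatorname{conv}\{(x,xx^T):x\in F\}.
$$
If $F$ is a polytope with $n$ vertices, then $\mathcal Q(F)$ is a linear image of $\mathcal T_{n,2}$, and Theorem 1(i) gives approximations of polylogarithmic size. This can fail for convex quadratic constraints.

**Theorem 4.** *For each $n\ge24$ there is an intersection $F$ of finitely many ellipsoids in $\mathbb R^{n(n+1)/2}$ such that $s(\mathcal Q(F),\varepsilon)\ge c\,\varepsilon^{-\alpha(n-1)}$.*

**Proof.** Identify the space with the symmetric $n\times n$ matrices $Z$. Let $g$ range over $\operatorname{tr}Z-1$ and the entries of $Z^2-Z$. For small $\kappa>0$, each inequality
$$
\|Z\|_F^2\pm\kappa\,g(Z)\le1
$$
defines an ellipsoid. Let $F$ be their intersection.

The function $\ell=1-\|Z\|_F^2$ is affine in the variables of $\mathcal Q(F)$, and $\ell\ge\kappa|g|$ on $F$ for every $g$. So $\ell$ vanishes on $F$ exactly at the matrices $zz^T$ with $|z|=1$. The corresponding face carries the quartics in $n-1$ variables, as in the proof of Corollary 1.

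If $Z\in F$ and $\ell$ is small, then every eigenvalue of $Z$ is within $C\ell$ of $0$ or $1$. The trace condition forces exactly one eigenvalue to be near $1$. Hence $Z$ is within $C\ell$ of some $zz^T$. By compactness this bound holds on all of $F$, and Lemma 5 applies with $\beta=1$. $\square$

The second application concerns the separable states
$$
\operatorname{Sep}_n=\operatorname{conv}\{xx^*\otimes zz^*:x,z\in\mathbb C^n,\ |x|=|z|=1\}.
$$
Fawzi [9] showed that this set has no exact semidefinite representation for $n\ge3$. For $n\ge24$ we determine the exponent of $1/\varepsilon$ up to an absolute constant factor.

**Theorem 5.** *For each fixed $n\ge24$,*
$$
c\,\varepsilon^{-\alpha(n-1)/2}\le s(\operatorname{Sep}_n,\varepsilon)\le C\,\varepsilon^{-n}.
$$

**Proof.** The upper bound follows from Theorem 1(ii) with $k=4n-2$.

For the lower bound, write $X=xx^*$ and $Z=zz^*$. The function
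$$
\ell=2-\operatorname{tr}(XZ)-\operatorname{tr}(XZ^T)=\tfrac12\|X-Z\|_F^2+\tfrac12\|X-Z^T\|_F^2
$$
is affine in $X\otimes Z$. It vanishes exactly when $X=Z$ is real. The corresponding face is $\operatorname{conv}\{z^{\otimes4}:z\in\mathbb R^n,\ |z|=1\}$, which carries the quartics in $n-1$ variables.

After multiplying $z$ by a phase, write $z=u+iv$ with $u,v$ real, $u^Tv=0$ and $|u|\ge|v|$. Then
$$
2|v|\le2\sqrt2\,|u||v|=\|Z-Z^T\|_F\le2\sqrt\ell .
$$
So both $X$ and $Z$ are within $C\sqrt\ell$ of $uu^T/|u|^2$, and Lemma 5 applies with $\beta=1/2$. $\square$

Our results leave two cases unsettled. For $D\ge4$ and $n\ge24$, the exponents in Corollary 1 differ by $O(n^{2/3})$, and we do not determine the exact exponent for any fixed $n$. For $n<24$, the averaging in Lemma 4 does not give enough smoothness for our argument, and we prove no lower bound.
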